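\documentclass[conference]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amssymb,amsfonts}
\usepackage[cmex10]{amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Prr}{\mathrm{Pr}_{\rho}}
\allowdisplaybreaks

\begin{document}

\title{Tight Space Bounds for $\alpha$-Perfect Hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A minimal $\alpha$-perfect hashing scheme receives $k$ keys from a universe of size $n$ and describes a hash function with $k$ values under which, in expectation, at least $\alpha k$ of the keys are free of collisions. Song and Telatar introduced this problem and bounded the expected description length from above. In this paper, we determine the optimal space. For $\alpha\geq 1/e$ and large universes, it is exactly $D(\alpha\|1/e)$ bits per key, where $D$ is the binary Kullback--Leibler divergence. This is strictly below the earlier bound for every $1/e<\alpha<1$. For $n\geq k^2$, we give a formula for the total length whose error is bounded by an absolute constant, uniformly in $n$, $k$, and $\alpha\in[1/e,1]$. We also treat every universe of size $n\geq 2k$, where our upper and lower bounds differ by a constant that depends only on $\alpha$. For small universes, hash functions with equally sized preimages can be far from optimal, and our scheme instead gives up one hash value to absorb the excess keys.
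\end{abstract}

\section{Introduction}

A minimal perfect hash function for a set $\mathcal{A}$ of $k$ keys, taken from the universe $[n]=\{1,\cdots,n\}$, is a map $h:[n]\to[k]$ that assigns distinct values to the keys of $\mathcal{A}$. Such functions are a basic component of static data structures \cite{survey}. They also serve as feedback messages in massive random access, where the keys are the active users and the hash values are transmission slots \cite{kang-yu}. In both uses, the main cost is the length of the description of $h(\cdot)$. For large universes, about $\log(e)$ bits per key are necessary and sufficient \cite{mehlhorn,fredman-komlos,kang-yu}.

Song and Telatar \cite{song-telatar} asked how much of this cost can be saved if only an $\alpha$-proportion of the keys must be free of collisions, in expectation. They called this problem minimal $\alpha$-perfect hashing. A uniformly random function needs no description and handles every $\alpha\leq 1/e$. For $\alpha>1/e$, they combined an urn model with the Poisson functional representation \cite{sfrl} to show that the optimal number of bits per key satisfies
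\begin{equation}
\label{eq:st}
R^*(\alpha)\leq \lambda\log(e)-\lambda\log\frac{1-\lambda/2}{\alpha-\lambda/2},
\end{equation}
where $\lambda=(\alpha-1/e)/(1-1/e)$. To our knowledge, this is the best previous upper bound, and no lower bound has been given for $1/e<\alpha<1$.

In this paper, we find the optimal space, including its logarithmic terms. The natural first attempt is to follow the analysis of perfect hashing. There, one shows that a \emph{balanced} function, whose preimages differ in size by at most one, works for the largest number of key sets, and then counts these sets. Groot Koerkamp, Hermann, Sanders, and Walzer \cite{kphf} recently carried out this program for bins of arbitrary capacity and load. The first step fails once collisions are allowed, because it can pay to send a large part of the universe to a single value. A lower bound must therefore cover functions with arbitrary preimage sizes, and a matching scheme must choose these sizes with care.

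\subsection{Main Results}

Let $L^*(n,k,\alpha)$ denote the optimal expected description length. We show that for $k\geq2$, $n\geq k^2$, and $1/e\leq\alpha\leq1$,
\begin{equation}
\label{eq:intro}
\begin{split}
L^*(n,k,\alpha)={}&kD(\alpha\|1/e)+\tfrac12\log\big(1+kD(\alpha\|1/e)\big)\\
&+\log(1-\alpha+1/k)+O(1),
\end{split}
\end{equation}
where the $O(1)$ term is bounded by an absolute constant. In particular, for $\alpha\geq 1/e$,
\begin{equation}
\label{eq:intro-rate}
R^*(\alpha)=\alpha\log(e\alpha)+(1-\alpha)\log\frac{1-\alpha}{1-1/e}.
\end{equation}
This is strictly smaller than \eqref{eq:st} for all $1/e<\alpha<1$, as illustrated in Table~\ref{tab:rates}. The second-order term in \eqref{eq:intro} is $+\frac12\log k$ for fixed $\alpha\in(1/e,1)$ and $-\frac12\log k$ for $\alpha=1$, and the formula covers the whole transition between the two.

\begin{table}[t]
\caption{Bits per key for minimal $\alpha$-perfect hashing}
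\label{tab:rates}
\centering
\begin{tabular}{l|ccccc}
\hline
$\alpha$ & 0.5 & 0.7 & 0.8 & 0.9 & 0.99\\
\hline
Upper bound of \cite{song-telatar} & 0.055 & 0.362 & 0.629 & 0.984 & 1.392\\
Optimal value $R^*(\alpha)$ & 0.052 & 0.327 & 0.565 & 0.896 & 1.354\\
\hline
\end{tabular}
\end{table}

We then allow any $n\geq2k$. The divergence in \eqref{eq:intro} is replaced by a rate $R(n/k,\alpha)$, given by the one-variable maximization \eqref{eq:rate}. The error remains an absolute constant if $k$ divides $n$ or if $n^2\geq(1-\alpha)k^3$. In the remaining cases, the bounds of Theorem~\ref{thm:main} differ by at most $\log\frac1{1-\alpha}+O(1)$ bits.

Several of our tools come from earlier work. Lemma~\ref{lem:coding} adapts the counting and seed-search arguments of \cite{mehlhorn,kang-yu,kphf} to a constraint that holds in expectation. Flamich, Hill, Alajaji, and Linder \cite{flamich} give related constant-gap characterizations for general lossy source coding, in the form of an optimization over channels. Passing to independent loads and applying a local limit estimate is a standard method, used for hashing in \cite{kphf}. Terms of the form $\frac12\log k$ are familiar from the redundancy of lossy source coding \cite{zyw,fan}, and Fan \cite{fan} also uses the Kolmogorov--Rogozin inequality in a converse. Those redundancy results assume a memoryless source and an additive distortion, so they do not apply to collision counts.

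\subsection{Notation}

Logarithms are to base $2$. We write $D(x\|y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$, and $\beta_{m,\rho}(j)=\binom mj\rho^j(1-\rho)^{m-j}$ for the probability mass function of $\Bin(m,\rho)$. All constants in $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ are absolute.

We use three standard facts. First, for $0<j<m$, Stirling's formula gives \cite[Ch.~10, Lemma~7]{ms}
\begin{equation}
\label{eq:stirling}
\frac1{\sqrt8}\leq\beta_{m,\rho}(j)\,2^{mD(j/m\|\rho)}\sqrt{\frac{j(m-j)}m}\leq\frac1{\sqrt{2\pi}},
\end{equation}
while $\beta_{m,\rho}(j)=2^{-mD(j/m\|\rho)}$ for $j\in\{0,m\}$. Second, the Pinsker, Hellinger, and $\chi^2$ bounds give
\begin{gather}
2(x-y)^2\leq D(x\|y)\leq\frac{(x-y)^2}{y(1-y)}\log(e),\label{eq:chi}\\
D(x\|y)\geq\big(\sqrt{1-x}-\sqrt{1-y}\big)^2.\label{eq:hellinger}
\end{gather}
Third, for $\alpha,q\in(0,1)$ and $\theta=\log\frac{\alpha(1-q)}{q(1-\alpha)}$,
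\begin{equation}
\label{eq:three}
D(x\|q)=D(\alpha\|q)+\theta(x-\alpha)+D(x\|\alpha).
\end{equation}

\section{Problem Formulation}

We work in the model of \cite{song-telatar}. For a function $h:[n]\to[k]$, we call the preimages $h^{-1}(i)$ the \emph{cells} of $h(\cdot)$. Given a size $k$ set $\mathcal{A}\subseteq[n]$, the \emph{load} of a cell is the number of keys of $\mathcal{A}$ that it contains, and a cell of load one is a \emph{singleton}. Let $S(\mathcal{A},h)$ be the number of singletons. This is also the number of keys that take part in no collision.

A hashing scheme consists of common randomness $Z$, chosen independently of the input, an encoder $f$, and a decoder $g$. The encoder produces a binary string $f(\mathcal{A},Z)$, and for each value of $Z$ its possible outputs must form a prefix-free set. The decoder produces the hash function $g(f(\mathcal{A},Z),Z)$. The scheme is $\alpha$-perfect if, for every size $k$ set $\mathcal{A}$,
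\begin{equation}
\E\big[S\big(\mathcal{A},g(f(\mathcal{A},Z),Z)\big)\big]\geq\alpha k.
\end{equation}
We let $L^*(n,k,\alpha)$ be the infimum of $\max_{\mathcal{A}}\E[\mathtt{len}(f(\mathcal{A},Z))]$ over all $\alpha$-perfect schemes, and define
\begin{equation}
R^*(\alpha)=\limsup_{k\to\infty}\limsup_{n\to\infty}\frac1kL^*(n,k,\alpha).
\end{equation}
Note that $L^*$ is nondecreasing in $\alpha$. It is also nondecreasing in $n$, since a scheme can be restricted to a smaller universe.

\section{From Hashing to Counting}

In this section, we reduce the problem to estimating a single probability, and we introduce the rate that governs it.

\subsection{Hashing via Random Relabeling}

Let $A$ be a uniformly random size $k$ subset of $[n]$. For $s\in\{0,\cdots,k\}$, define
\begin{equation}
\ell(s)=-\log\max_{h}\Pr\big(S(A,h)\geq s\big).
\end{equation}
Averaging over all $h(\cdot)$ shows that $\ell(s)\leq\log(k^k/k!)\leq k\log(e)$. For real $\sigma\in[0,k]$, let $\bar\ell(\sigma)$ be the minimum of $\E[\ell(J)]$ over random variables $J\in\{0,\cdots,k\}$ with mean $\sigma$. This is the lower convex envelope of $\ell$. It is continuous, and it is nondecreasing because $\bar\ell\geq0=\bar\ell(0)$.

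\begin{lem}
\label{lem:coding}
For all $n\geq k$ and $\alpha\in[0,1]$,
\begin{equation}
\bar\ell(\alpha k)-\log(e)\leq L^*(n,k,\alpha)\leq\bar\ell(\alpha k)+\log(e)+1.
\end{equation}
\end{lem}
\begin{IEEEproof}
For the upper bound, fix $s$ and a function $h(\cdot)$ attaining $\ell(s)$. Let the common randomness contain independent uniform permutations $\pi_1,\pi_2,\cdots$ of $[n]$. The encoder sends the first $t$ for which $S(\mathcal{A},h\circ\pi_t)\geq s$, and the decoder outputs $h\circ\pi_t$. For every $\mathcal{A}$, this index is geometric with parameter $2^{-\ell(s)}$, so its entropy is at most $\ell(s)+\log(e)$. A Shannon code loses at most one more bit. Drawing $s$ from the common randomness, with the distribution that attains $\bar\ell(\alpha k)$, gives the upper bound.

For the lower bound, run any $\alpha$-perfect scheme on the input $A$, and let $S$ be the resulting number of singletons. For every fixed $h(\cdot)$ and $y\geq0$,
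\begin{equation}
\Pr\big(\ell(S(A,h))\geq y\big)\leq2^{-y},
\end{equation}
as one sees by considering the least $s$ with $\ell(s)\geq y$. Fix $Z=z$ and a string $c$ that the encoder outputs with conditional probability $p>0$. The pair $(c,z)$ determines $h(\cdot)$, so
\begin{equation}
\E[\ell(S)\mid c,z]\leq\int_0^\infty\min\Big\{1,\frac{2^{-y}}p\Big\}dy=\log\frac ep.
\end{equation}
Averaging over $(c,z)$ and using the prefix condition gives
\begin{align}
\E[\ell(S)]&\leq H(f(A,Z)\mid Z)+\log(e)\nonumber\\
&\leq\E[\mathtt{len}(f(A,Z))]+\log(e).
\end{align}
Finally, $\E[\ell(S)]\geq\bar\ell(\E[S])\geq\bar\ell(\alpha k)$.
\end{IEEEproof}

\subsection{Independent Loads}

From now on, assume $n\geq2k$ and write
\begin{equation}
\nu=n/k,\qquad b=\lfloor\nu\rfloor\geq2,\qquad\delta=\nu-b.
\end{equation}
Let $\Prr$ refer to a random set that contains each element of $[n]$ independently with probability $\rho$. Under $\Prr$, the loads of the cells are independent binomial variables. Conditioned on the total load $N$ being $k$, the set has the distribution of $A$. Applying \eqref{eq:stirling} to $\Prr(N=k)=\beta_{n,\rho}(k)$, we get, for every event $\mathcal{E}$ concerning the set,
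\begin{equation}
\label{eq:decouple}
\Pr(\mathcal{E})=\Theta\big(\sqrt k\,2^{nD(1/\nu\|\rho)}\big)\,\Prr(\mathcal{E},\,N=k).
\end{equation}
We are free to choose $\rho$, and the best choice need not be $k/n$.

\subsection{The Rate Function}

Let $\mathcal{I}=[1/\lceil\nu\rceil,1/\nu]$, and define
\begin{equation}
\label{eq:q}
q(\rho)=b\rho(1-\rho)^{b-1},\qquad\alpha_0=q(1/\nu).
\end{equation}
Thus $q(\rho)$ is the probability that a cell of size $b$ is a singleton. For $\alpha\in[\alpha_0,1]$, define
\begin{equation}
\label{eq:rate}
\begin{split}
\phi(\rho)&=D(\alpha\|q(\rho))-\nu D(1/\nu\|\rho),\\
R&=R(\nu,\alpha)=\max_{\rho\in\mathcal{I}}\phi(\rho).
\end{split}
\end{equation}
If $\nu$ is an integer, then $\mathcal{I}$ is a single point and $R=D(\alpha\|(1-1/\nu)^{\nu-1})$. Our bounds are stated in terms of
\begin{equation}
\label{eq:lambda}
\Lambda=kR+\tfrac12\log(1+kR),\quad\tau=\log(1-\alpha+1/k).
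\end{equation}

\begin{lem}
\label{lem:rate}
Let $\rho\in\mathcal{I}$, $q=q(\rho)$, and $\alpha\in[\alpha_0,1]$.
\begin{enumerate}
\item[(a)] We have $\beta_{m,\rho}(1)\leq q$ for all $m\geq0$. Equality holds for $m=b$, and also for $m=b+1$ if $\rho=1/(b+1)$.
\item[(b)] We have $1/e\leq q\leq\alpha_0\leq1/2$, $0\leq1-\nu\rho\leq1-b\rho\leq1/(b+1)$, and $\alpha_0-q\leq(1-b\rho)(1-\nu\rho)$.
\item[(c)] If $\rho$ maximizes $\phi$, then $\frac79(\alpha-q)\leq\alpha-\alpha_0$ and $R=\Theta((\alpha-q)^2)$. In particular, $R(\nu,\alpha_0)=0$.
\item[(d)] If $\rho$ maximizes $\phi$, then there is an $x\in[0,\delta]$, which is zero unless $\rho=1/(b+1)$, such that
\begin{equation}
\label{eq:x}
(1-x)\,\frac{1-\alpha}{1-q}\,(1-b\rho)=(\delta-x)\rho.
\end{equation}
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Note that $\mathcal{I}\subseteq[1/(b+1),1/b]$. For $m\geq1$, the ratio $\beta_{m+1,\rho}(1)/\beta_{m,\rho}(1)=(1+1/m)(1-\rho)$ is at least one exactly when $\rho\leq1/(m+1)$, with equality at $\rho=1/(m+1)$. This proves (a).

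On $[1/(b+1),1/b]$, the derivative $q'(\rho)=b(1-\rho)^{b-2}(1-b\rho)$ lies between $0$ and $b(1-b\rho)$. Hence $q$ increases from $(1+1/b)^{-b}\geq1/e$ to $(1-1/b)^{b-1}\leq1/2$. Integrating $q'$ from $\rho$ to $1/\nu$ and using $b\leq\nu$ gives the last claim of (b). The middle claim is immediate.

Next, put $u=(1-\alpha)/(1-q)\in[0,1]$. Differentiation gives $\phi'(\rho)=\psi\log(e)/(\rho(1-\rho))$, where
\begin{equation}
\psi=1-\nu\rho-(1-u)(1-b\rho)=u(1-b\rho)-\delta\rho.
\end{equation}
At a maximizer, $\psi\leq0$. This follows from maximality if $\rho<1/\nu$, and from the first expression if $\rho=1/\nu$. Since $1-u\leq2(\alpha-q)$, part (b) now yields
\begin{equation}
\alpha_0-q\leq(1-u)(1-b\rho)^2\leq\tfrac29(\alpha-q).
\end{equation}
As $D(\alpha\|\alpha_0)=\phi(1/\nu)\leq R\leq D(\alpha\|q)$, part (c) follows from \eqref{eq:chi}.

For (d), take $x=0$ if $\psi=0$, which is always the case when $\delta=0$. If $\psi<0$, then $\delta>0$, and maximality forces $\rho$ to be the left endpoint $1/(b+1)$. Then $1-b\rho=\rho$ and $u<\delta$, and we take $x=(\delta-u)/(1-u)$.
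\end{IEEEproof}

\section{Lower Bounds via Anti-Concentration}

In this section, we bound $\bar\ell$ from below. By Lemma~\ref{lem:rate}(a), the number of singletons under $\Prr$ is stochastically dominated by $\Bin(k,q)$, whatever the cell sizes are. This already gives the correct exponent. To obtain the logarithmic terms, we must also account for the requirement that the loads add up to exactly $k$.

We use the Kolmogorov--Rogozin inequality \cite{rogozin} in the following form. If $X_1,\cdots,X_t$ are independent integer-valued random variables and $\kappa=\sum_i(1-\max_j\Pr(X_i=j))>0$, then $\Pr(\sum_iX_i=r)=O(\kappa^{-1/2})$ for every $r$.

\begin{lem}
\label{lem:anti}
Let $0<\rho\leq1/2$. Let $X_1,\cdots,X_t$ be independent, where $X_i$ is $\Bin(m_i,\rho)$ conditioned on not being $1$ and the $m_i\geq0$ are arbitrary. Then, for every integer $r\geq0$,
\begin{equation}
\Pr\Big(\sum_iX_i=r\Big)=O\big((r+1)^{-1/2}\big).
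\end{equation}
\end{lem}
\begin{IEEEproof}
Assume $r\geq1$. Let $U$ be the number of nonzero $X_i$, and let $\mu=\E[U]$. We always have $\beta_{m,\rho}(1)\leq1/2$. For $j\geq2$, we have $\beta_{m,\rho}(j)\leq\sqrt{3/(4\pi)}<0.49$, by \eqref{eq:stirling} if $j<m$ and directly otherwise. Hence $\Pr(X_i=j)\leq0.98$ for $j\geq2$, and
\begin{equation}
1-\max_j\Pr(X_i=j)\geq\Pr(X_i\neq0)/50.
\end{equation}
If $\mu\geq r/8$, the Kolmogorov--Rogozin inequality finishes the proof.

Suppose that $\mu<r/8$. Since $\mathrm{Var}(U)\leq\mu$, Chebyshev's inequality gives $\Pr(U>r/4)\leq8/r$. View $X_i$ as the number of successes in $m_i$ ordered trials. Condition on which $X_i$ are nonzero and, for each of these, on the position of the second success. The later trials are still independent with success probability $\rho$. The sum is therefore $2U+\Bin(M,\rho)$, where $U$ and $M$ are fixed by the conditioning.

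If $U\leq r/4$, then $y=r-2U\geq r/2$, and it suffices to show that $\beta_{M,\rho}(y)=O(y^{-1/2})$ for every $M$. For $M\geq3y/2$, this follows from \eqref{eq:stirling}. For $M<3y/2$, the mean and variance of $\Bin(M,\rho)$ are at most $3y/4$, so Chebyshev's inequality gives $\beta_{M,\rho}(y)\leq12/y$.
\end{IEEEproof}

\begin{lem}
\label{lem:lower}
For $n\geq2k$ and $\alpha_0\leq\alpha<1$,
\begin{equation}
\bar\ell(\alpha k)\geq\Lambda+\tau-O(1).
\end{equation}
\end{lem}
\begin{IEEEproof}
Let $\rho$ maximize $\phi$, and let $q=q(\rho)$. For real $s\in[qk,k]$, define
\begin{equation}
\begin{split}
F(s)={}&kD(s/k\|q)+\log\Big(1+\frac{s-qk}{\sqrt k}\Big)\\
&+\log\frac{k-s+1}k.
\end{split}
\end{equation}
We first show that, for every $s\in\{0,\cdots,k\}$,
\begin{equation}
\label{eq:pointwise}
\ell(s)\geq F(\max\{s,qk\})-nD(1/\nu\|\rho)-O(1).
\end{equation}

Fix any $h(\cdot)$, and let $S$ be its number of singletons under $\Prr$. Given the set of singletons, the other loads are as in Lemma~\ref{lem:anti}, and $N=k$ means that they add up to $k-S$. The function $j\mapsto\mathbf{1}\{j\geq s\}(k-j+1)^{-1/2}$ is nondecreasing on $\{0,\cdots,k\}$. Stochastic domination thus gives
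\begin{equation}
\label{eq:sum}
\Prr(S\geq s,\,N=k)=O\Big(\sum_{j=s}^ka_j\Big),
\end{equation}
where $a_j=\beta_{k,q}(j)(k-j+1)^{-1/2}$.

By the Cauchy--Schwarz inequality,
\begin{equation}
\Big(\sum_{j=0}^ka_j\Big)^2\leq\sum_{j=0}^k\frac{\beta_{k,q}(j)}{k-j+1}\leq\frac1{(k+1)(1-q)}.
\end{equation}
Since $F(qk)=O(1)$, this and \eqref{eq:decouple} prove \eqref{eq:pointwise} for $s<qk$.

Now let $\Delta=s-qk\geq0$. For $s\leq j<k$, using $q\leq1/2$,
\begin{equation}
\frac{a_{j+1}}{a_j}\leq\frac{q(k-j+1/2)}{(1-q)(j+1)}\leq1-\frac{j-qk}k.
\end{equation}
Hence $a_{s+i}\leq a_s\exp(-(i\Delta+i(i-1)/2)/k)$, and the sum in \eqref{eq:sum} is
\begin{equation}
O\Big(a_s\min\Big\{\sqrt k,\frac k\Delta\Big\}\Big)=O\Big(\frac{a_s\sqrt k}{1+\Delta/\sqrt k}\Big).
\end{equation}
As $s\geq k/e$, \eqref{eq:stirling} gives $a_s=O(2^{-kD(s/k\|q)}/(k-s+1))$. Substituting into \eqref{eq:decouple} completes the proof of \eqref{eq:pointwise}.

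Next, we bound $F$ from below by a line. Let $s_0=\alpha k$, let $\theta\geq0$ be as in \eqref{eq:three}, and for $s\in[qk,k]$ put $y=|\sqrt{k-s}-\sqrt{k-s_0}|$. Then $|s-s_0|\leq2y\sqrt k$ and $k-s_0+1\leq(1+y)^2(k-s+1)$. By \eqref{eq:three} and \eqref{eq:hellinger},
\begin{equation}
\begin{split}
F(s)&-F(s_0)-\theta(s-s_0)\\
&\geq y^2-\log(1+2y)-2\log(1+y)\geq-O(1).
\end{split}
\end{equation}
Together with \eqref{eq:pointwise} and $\theta\geq0$, this shows that
\begin{equation}
\ell(s)\geq F(s_0)-nD(1/\nu\|\rho)+\theta(s-s_0)-O(1)
\end{equation}
for all $s\in\{0,\cdots,k\}$. The linear term vanishes when we average over any distribution with mean $s_0$. Therefore
\begin{equation}
\bar\ell(\alpha k)\geq kR+\log\big(1+(\alpha-q)\sqrt k\big)+\tau-O(1),
\end{equation}
and Lemma~\ref{lem:rate}(c) gives the result.
\end{IEEEproof}

\section{Hashing with an Overflow Cell}

In this section, we construct a function that matches the lower bound. Throughout, $k\geq6$ and $\alpha_0\leq\alpha<1$, and $r_0=(1-\alpha)k$ denotes the expected number of colliding keys that we may allow. The function has $k-\iota$ \emph{regular} cells, where $\iota\in\{0,1\}$, and is chosen as follows.
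\begin{enumerate}
\item \emph{Balanced case.} Suppose that $k$ divides $n$ or $r_0\leq\nu^2$. Let $\iota=0$ and $\rho=1/\lceil\nu\rceil$. Take $\delta k$ cells of size $b+1$, and let the others have size $b$.
\item \emph{Overflow case.} Otherwise, let $\iota=1$, let $\rho$ maximize $\phi$, and let $x$ be as in Lemma~\ref{lem:rate}(d). Among the $k-1$ regular cells, $a=\lfloor x(k-1)\rfloor$ have size $b+1$ and the others have size $b$. The remaining $m_0=b+\delta k-a\geq b$ elements form the \emph{overflow} cell.
\end{enumerate}
In the balanced case, we set $m_0=0$. The overflow cell plays a role similar to that of bumped keys in practical constructions (see, e.g., \cite{kphf}), except that it is fixed before the keys are seen.

Write $q=q(\rho)$. By Lemma~\ref{lem:rate}(a), every regular cell is a singleton with probability exactly $q$ under $\Prr$. It remains to show that the other loads have a good chance of adding up to the right total. The next lemma does this by extracting a simple random walk from the sum, as in the Bernoulli part method of \cite{davis-mcdonald}. It is restricted to even totals because a cell of size two that is not a singleton always has even load.

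\begin{lem}
\label{lem:local}
Let $\rho\in[1/(b+1),1/b]$, let $r\geq0$ be even, and let $t\in\{r-1,r\}$ be nonnegative. Let $m_1,\cdots,m_t\in\{b,b+1\}$ have any joint distribution. Given these, let $X_1,\cdots,X_t$ be independent, where $X_i$ is $\Bin(m_i,\rho)$ conditioned on not being $1$. Let $Y\sim\Bin(m_0,\rho)$ be independent of all these variables, and put $T=Y+\sum_iX_i$. If both $m_0\rho$ and $\E[(T-r)^2]$ are at most $K(r+1)$, then
\begin{equation}
\Pr(T=r)\geq c_K(r+1)^{-1/2},
\end{equation}
where $c_K>0$ depends only on $K$.
\end{lem}
\begin{IEEEproof}
Given $m_i$, the value $X_i=0$ has probability at least $(1-1/b)^{b+1}\geq1/8$. The value $X_i=2$ has probability at least $\binom b2(b+1)^{-2}e^{-1}\geq1/25$. We may therefore generate $X_i$ as follows. Mark each index independently with probability $2/25$. If $i$ is marked, let $X_i$ be $1$ plus a fair sign. Otherwise, draw $X_i$ from the residual distribution.

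Let $M\sim\Bin(t,2/25)$ be the number of marked indices. Then $T-r=V+W$, where $W$ is the sum of the $M$ signs, and the signs remain independent and fair given $(V,M)$. In particular, $\E[V^2]\leq K(r+1)$.

Since $\rho\leq1/2$, we have $\E[(-1)^Y]=(1-2\rho)^{m_0}\geq0$ and
\begin{equation}
\E[(-1)^{X_i}\mid m_i]=\frac{(1-2\rho)^{m_i}+\beta_{m_i,\rho}(1)}{1-\beta_{m_i,\rho}(1)}\geq0.
\end{equation}
Thus $T$ is even with probability at least $1/2$. As $r$ is even, this is the event that $V$ and $M$ have the same parity.

Suppose that $r$ exceeds a large enough constant $r_K$. By Markov's and Chebyshev's inequalities, each of the events $V^2>8K(r+1)$ and $M<r/25$ has probability at most $1/8$. With probability at least $1/4$, neither occurs and the parities agree. In that case $|V|\leq M/2$, and \eqref{eq:stirling} and \eqref{eq:chi} give
\begin{equation}
\Pr(W=-V\mid V,M)=\Omega\big(M^{-1/2}e^{-V^2/M}\big).
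\end{equation}
Since $M\leq r$ and $V^2/M\leq400K$, the claim follows.

If $r\leq r_K$, consider the event that $Y=0$, the first $r/2$ variables $X_i$ equal $2$, and the others equal $0$. It implies $T=r$ and has probability at least $25^{-r}4^{-m_0\rho}$, which is bounded below in terms of $K$.
\end{IEEEproof}

\begin{lem}
\label{lem:count}
Let $S'$ be the number of regular singletons of the function constructed above, for the uniformly random input $A$. For every even $r$ with $2\iota\leq r\leq k$ and $|r-r_0|\leq2+\sqrt{r_0}$,
\begin{equation}
\label{eq:count}
\begin{split}
-\log\Pr(S'&=k-r)\leq kD(1-r/k\|q)-nD(1/\nu\|\rho)\\
&+\tfrac12\log k+(1-\iota)\tau+O(1).
\end{split}
\end{equation}
\end{lem}
\begin{IEEEproof}
Note that $r+1=\Theta(r_0+1)$. Under $\Prr$, the event $S'=k-r$ has probability $\beta_{k-\iota,q}(k-r)$. Condition on this event. The $t=r-\iota$ regular cells that are not singletons then form a uniformly random subset of the regular cells. Let $T$ be their total load plus the load of the overflow cell, so that $N=k$ exactly when $T=r$. We check the hypotheses of Lemma~\ref{lem:local}.

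A regular cell of size $m$ that is not a singleton has mean load $(m\rho-q)/(1-q)$. This equals $1$ for $m=b+1$, since such cells occur only when $\rho=1/(b+1)$. For $m=b$, it equals $1-\eta$, where
\begin{equation}
\eta=\frac{1-b\rho}{1-q}\in\Big[0,\frac2{b+1}\Big].
\end{equation}
Each of these loads has variance $O(1)$, because $m\rho\leq1$. The number of size $b$ cells among the $t$ cells is hypergeometric, with variance at most $t$. Hence $\mathrm{Var}(T)=O(r+m_0\rho)$.

In the balanced case, $\E[T]-r=-(1-\delta)\eta r$. If $k$ divides $n$, then $\eta=0$. Otherwise $\eta\leq2/\nu$ and $\nu^2\geq\max\{4,r_0\}$, so $\eta r=O(\sqrt{r+1})$.

In the overflow case, \eqref{eq:x} gives
\begin{equation}
m_0\rho=(\delta-x)k\rho+O(1)=(1-x)\eta r_0+O(1).
\end{equation}
It follows that $m_0\rho=O(r+1)$ and
\begin{align}
\E[T]-r&=-1-t\eta\Big(1-\frac a{k-1}\Big)+m_0\rho\nonumber\\
&=(1-x)\eta(r_0-r)+O(1),
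\end{align}
which is again $O(\sqrt{r+1})$ in absolute value.

In both cases, Lemma~\ref{lem:local} applies with an absolute constant $K$, so $T=r$ with conditional probability $\Omega((r+1)^{-1/2})$. By \eqref{eq:stirling},
\begin{equation}
\beta_{k,q}(k-r)=\Omega\big((r+1)^{-1/2}2^{-kD(1-r/k\|q)}\big),
\end{equation}
and $\beta_{k-1,q}(k-r)=\frac r{k(1-q)}\beta_{k,q}(k-r)$. Substituting into \eqref{eq:decouple} and using $r_0+1=k2^{\tau}$ gives \eqref{eq:count}.
\end{IEEEproof}

\begin{lem}
\label{lem:upper}
For $k\geq6$, $n\geq2k$, and $\alpha_0\leq\alpha<1$,
\begin{equation}
\bar\ell(\alpha k)\leq\Lambda+(1-\iota)\tau+O(1).
\end{equation}
\end{lem}
\begin{IEEEproof}
Let $J$ take the values $2\lfloor r_0/2\rfloor$ and $2\lfloor r_0/2\rfloor+2$, with probabilities chosen so that $\E[J]=r_0$. Then $\E[(J-r_0)^2]\leq2r_0$. Also $J\leq r_0+2\leq k$, since $\alpha\geq1/e$ and $k\geq6$. Let $\theta\geq0$ be as in \eqref{eq:three}, and put $w=\min\{\sqrt{r_0},1/\theta\}$, with $1/0=\infty$.

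Fix a possible value of $J$, and consider the even integers $r\in[J-w,J]$. There are at least $(w+1)/3$ of them, and Lemma~\ref{lem:count} applies to each. Indeed, if $r_0<4$, then $\iota=0$ and the only such integer is $J$. If $r_0\geq4$, then $r>r_0-2-\sqrt{r_0}\geq0$, so $r\geq2$. For each of these $r$, \eqref{eq:three} and \eqref{eq:chi} give
\begin{equation}
\begin{split}
kD(1-r/k\|q)\leq{}&kD(\alpha\|q)+\theta(r_0-J)\\
&+O\big(1+(J-r_0)^2/r_0\big).
\end{split}
\end{equation}
The events $S'=k-r$ are disjoint, and each implies that there are at least $k-J$ singletons. Adding their probabilities bounds $\ell(k-J)$ from above. Averaging over $J$ then yields
\begin{equation}
\label{eq:upper-mid}
\bar\ell(\alpha k)\leq k\phi(\rho)+\log\frac{\sqrt k}{1+w}+(1-\iota)\tau+O(1).
\end{equation}

Since $\phi(\rho)\leq R$, it remains to show that $\sqrt k/(1+w)=O(1+\sqrt{kR})$. By \eqref{eq:chi}, we have $R\geq D(\alpha\|\alpha_0)\geq2(\alpha-\alpha_0)^2$. If $\alpha\geq3/4$, then $R\geq1/8$ and we are done. If $\alpha<3/4$, then $r_0\geq k/4$ and $\theta=O(\alpha-q)$, so
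\begin{equation}
\frac{\sqrt k}{1+w}=O\big(1+(\alpha-q)\sqrt k\big).
\end{equation}
If $\iota=1$ or $k$ divides $n$, then $\rho$ maximizes $\phi$, and Lemma~\ref{lem:rate}(c) gives $\alpha-q=O(\sqrt R)$. Otherwise $\nu^2\geq r_0\geq k/4$, and Lemma~\ref{lem:rate}(b) gives $\alpha_0-q\leq\nu^{-2}\leq4/k$. Then $\alpha-q=O(\sqrt R+1/k)$, which also suffices.
\end{IEEEproof}

\section{Tight Bounds for Minimal $\alpha$-Perfect Hashing}

We now combine Lemmas~\ref{lem:coding}, \ref{lem:lower}, and~\ref{lem:upper}.

\begin{thm}
\label{thm:main}
There is an absolute constant $C$ with the following property. Let $k\geq1$ and $n\geq2k$, let $\alpha_0$ be as in \eqref{eq:q}, and for $\alpha\in[\alpha_0,1]$ let $R=R(n/k,\alpha)$ be as in \eqref{eq:rate}. Write $\Lambda=kR+\frac12\log(1+kR)$. Then
\begin{equation}
\label{eq:main}
\Lambda+\log(1-\alpha+1/k)-C\leq L^*(n,k,\alpha)\leq\Lambda+C.
\end{equation}
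If $k$ divides $n$ or $n^2\geq(1-\alpha)k^3$, then moreover
\begin{equation}
\label{eq:sharp}
\big|L^*(n,k,\alpha)-\Lambda-\log(1-\alpha+1/k)\big|\leq C.
\end{equation}
For $\alpha\leq\alpha_0$, we have $L^*(n,k,\alpha)\leq C$.
\end{thm}
\begin{IEEEproof}
By Lemma~\ref{lem:coding}, it suffices to prove the bounds for $\bar\ell(\alpha k)$. If $k\leq5$, all the quantities involved are bounded, since $0\leq R\leq\log(e)$. Let $k\geq6$. For $\alpha_0\leq\alpha<1$, the bounds follow from Lemmas~\ref{lem:lower} and~\ref{lem:upper}, because $\tau\leq1$ and the condition for \eqref{eq:sharp} is exactly the balanced case. They extend to $\alpha=1$ by continuity of $\bar\ell$, $R$, and $\tau$, as the balanced case holds for all $\alpha$ close to $1$. The last claim follows from $R(\nu,\alpha_0)=0$ and monotonicity in $\alpha$.
\end{IEEEproof}

\begin{cor}
\label{cor:large}
Equation \eqref{eq:intro} holds for all $k\geq2$, $n\geq k^2$, and $\alpha\in[1/e,1]$, and its right side is an upper bound on $L^*(n,k,\alpha)$ for every $n\geq k$. Consequently,
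\begin{equation}
R^*(\alpha)=\begin{cases}0,&0\leq\alpha\leq1/e,\\ D(\alpha\|1/e),&1/e\leq\alpha\leq1.\end{cases}
\end{equation}
\end{cor}
\begin{IEEEproof}
If $n\geq k^2$, then $b\geq k$ and $1/e\leq\alpha_0\leq(1-1/b)^{b-1}\leq e^{-1+1/k}$, so $\alpha_0-1/e=O(1/k)$. For $\alpha\geq\alpha_0$,
\begin{equation}
D(\alpha\|\alpha_0)\leq R\leq D(\alpha\|1/e).
\end{equation}
The derivative of $D(\alpha\|q)$ in $q$ is bounded on $[1/e,1/2]$. Thus $kR=kD(\alpha\|1/e)+O(1)$, and \eqref{eq:sharp} gives \eqref{eq:intro}. For $1/e\leq\alpha<\alpha_0$, both sides of \eqref{eq:intro} are $O(1)$. The remaining claims follow from monotonicity in $n$ and $\alpha$.
\end{IEEEproof}

To compare Corollary~\ref{cor:large} with \eqref{eq:st}, let $1/e<\alpha<1$ and $\gamma(t)=\log\frac{\alpha-t}{1-t}$. The right side of \eqref{eq:st} is $\lambda\log(e)+\lambda\gamma(\lambda/2)$. On the other hand, integrating and using $\alpha-\lambda=(1-\lambda)/e$ gives
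\begin{equation}
D(\alpha\|1/e)=\lambda\log(e)+\int_0^\lambda\gamma(t)\,dt.
\end{equation}
Since $\gamma$ is strictly concave on $[0,\lambda]$, the integral is strictly smaller than $\lambda\gamma(\lambda/2)$. Hence \eqref{eq:st} is not tight at any such $\alpha$. This integral is the limiting form of a sum that appears in the proof of \cite[Lemma~3]{song-telatar} before Jensen's inequality is applied. The first-order upper bound is thus within reach of the urn model of Song and Telatar, although they do not derive it.

Finally, we show that balanced functions do not suffice in general. Let $k$ be even and $n=5k/2$. Then $\alpha_0=0.48$, so $L^*(n,k,0.48)=O(1)$. A balanced function has $k/2$ cells of size two and $k/2$ cells of size three. Under $\Prr$ with $\rho=2/5$, its number of singletons is a sum of independent indicators with mean $0.456k$. Hoeffding's inequality and \eqref{eq:decouple} give, for $s\geq0.456k$,
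\begin{equation}
\Pr(S(A,h)\geq s)=O\big(\sqrt k\,e^{-2(s-0.456k)^2/k}\big).
\end{equation}
The lower bound of Lemma~\ref{lem:coding} holds, with the same proof, when both the decoder and the maximum defining $\ell$ are restricted to balanced functions. Hence, for large $k$, a $0.48$-perfect scheme that uses only balanced functions needs $\Omega(k)$ bits.

\section{Conclusion}

This paper shows that minimal $\alpha$-perfect hashing over a large universe requires exactly $D(\alpha\|1/e)$ bits per key for $\alpha\geq1/e$. It determines the total space to within an absolute constant for $n\geq k^2$, and to within a constant depending only on $\alpha$ for every $n\geq2k$. We have not determined the optimal space for $k<n<2k$, nor whether the term $\log(1-\alpha+1/k)$ is attainable when $k$ does not divide $n$ and $n^2<(1-\alpha)k^3$. Like the sampling scheme of \cite{song-telatar}, our encoder performs an exhaustive search, and we leave open whether the same bounds can be reached efficiently.

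\begin{thebibliography}{99}

\bibitem{survey}
H.-P. Lehmann, T.~Mueller, R.~Pagh, G.~E. Pibiri, P.~Sanders, S.~Vigna, and S.~Walzer, ``Modern minimal perfect hashing: A survey,'' arXiv:2506.06536.

\bibitem{kang-yu}
J.~Kang and W.~Yu, ``Minimum feedback for collision-free scheduling in massive random access,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~12, pp.~8094--8108, 2021.

\bibitem{mehlhorn}
K.~Mehlhorn, ``On the program size of perfect and universal hash functions,'' in \emph{Proc. 23rd Symp. Foundations of Computer Science}, 1982, pp.~170--175.

\bibitem{fredman-komlos}
M.~L. Fredman and J.~Koml\'os, ``On the size of separating systems and families of perfect hash functions,'' \emph{SIAM J. Algebraic Discrete Methods}, vol.~5, no.~1, pp.~61--68, 1984.

\bibitem{song-telatar}
R.~Song and E.~Telatar, ``Space upper bounds for $\alpha$-perfect hashing,'' arXiv:2603.15251, 2026.

\bibitem{sfrl}
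C.~T. Li and A.~El~Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~11, pp.~6967--6978, 2018.

\bibitem{kphf}
R.~Groot~Koerkamp, S.~Hermann, P.~Sanders, and S.~Walzer, ``Non-minimal $k$-perfect hashing: Tight lower bounds and an application to fast static hash tables,'' in \emph{Proc. 34th European Symp. Algorithms}, 2026, arXiv:2607.07257.

\bibitem{flamich}
G.~Flamich, S.~Hill, F.~Alajaji, and T.~Linder, ``Functional information, optimal channel simulation and lossy source coding,'' arXiv:2611.20279, 2026.

\bibitem{zyw}
Z.~Zhang, E.-h. Yang, and V.~K. Wei, ``The redundancy of source coding with a fidelity criterion---Part one: Known statistics,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~1, pp.~71--91, 1997.

\bibitem{fan}
Y.~Fan, ``Exact redundancy under average and almost-sure distortion constraints,'' arXiv:2611.19729, 2026.

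\bibitem{ms}
F.~J. MacWilliams and N.~J.~A. Sloane, \emph{The Theory of Error-Correcting Codes}. Amsterdam: North-Holland, 1977.

\bibitem{rogozin}
B.~A. Rogozin, ``An estimate for concentration functions,'' \emph{Theory Probab. Appl.}, vol.~6, no.~1, pp.~94--97, 1961.

\bibitem{davis-mcdonald}
B.~Davis and D.~McDonald, ``An elementary proof of the local central limit theorem,'' \emph{J. Theoret. Probab.}, vol.~8, no.~3, pp.~693--701, 1995.

\end{thebibliography}

\end{document}
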